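\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\var}{\operatorname{var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\title{\bf Optimal inference for the local instrumental variable curve\\ under an arbitrary threshold distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous instrument identifies the local instrumental variable curve, the effect among units with a given threshold for taking treatment. Kennedy, Lorch and Small gave a doubly robust estimator for finite-dimensional models of this curve, using a weight function fixed in advance. Later nonparametric estimators need a smooth, positive threshold density. We remove both restrictions by learning the weight. For every convex model of curves with more than $3/2$ derivatives, every linear summary of the curve, and every threshold distribution, we construct an estimator and a finite-sample confidence interval. Their error, including nuisance bias, matches the minimax error of an analyst who knows the threshold distribution. The match is up to a constant for interior summaries of H\"older curves, and up to $(\log n)^{3/2}$ in general. Thresholds may be discrete or singular, and the instrument may be weak. Below $3/2$ derivatives the statement fails by a power of $n$. For correct parametric models with arbitrary effect modifiers, we also find the efficient weight and attain the efficiency bound, answering a question of Kennedy, Lorch and Small.
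\end{abstract}

\section{Introduction}

An instrumental variable (IV) moves people into treatment without otherwise affecting their outcomes, and so carries causal information even when treatment is confounded. Many instruments, such as travel time or price, vary continuously. Under monotonicity (Imbens and Angrist, 1994; Vytlacil, 2002) each unit then has a latent threshold at which it switches to treatment. The mean effect as a function of this threshold is the local IV (LIV) curve of Heckman and Vytlacil (2005).

Kennedy, Lorch and Small (2019), henceforth KLS, introduced doubly robust estimation of this curve. They fix a finite-dimensional working model and a smooth weight, and integrate by parts so that derivatives fall on known functions. Their main result (their Theorem 3) bounds the estimation error by $n^{-1/2}+\rho$, where $\rho$ is a product of nuisance errors, and gives asymptotic normality when $\rho=o(n^{-1/2})$. Zeng et al.\ (2025) estimate the curve nonparametrically, by estimating two dose-response derivatives and taking their ratio. Jin and Syrgkanis (2025) show that $n^{-1/2}+\rho$ is optimal for a broad class of fixed functionals when the nuisance estimators are black boxes.

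This leaves two gaps. First, the theory relies on a well-behaved threshold distribution. The denominator of the ratio is the threshold density, and the numerator is that density times the curve. A ratio estimator is therefore limited by the smoothness of the density, however smooth the curve may be. KLS and Zeng et al.\ both assume a positive density, and both set weak instruments aside. Second, when the working model is correct, every weight gives a consistent estimator, and KLS leave open which one is efficient.

We close the first gap with a single non-asymptotic bound (Theorem~\ref{thm:main}). It covers parametric, nonparametric and shape-constrained convex models, and assumes nothing about the threshold distribution. Theorem~\ref{thm:lower} gives a matching lower bound at each threshold distribution separately, and Theorem~\ref{thm:sharp} shows that our smoothness exponent $3/2$ cannot be lowered. For correct linear models we recover the KLS rate. For an $s$-smooth curve at a point we obtain $n^{-s/(2s+3)}$ plus an optimal nuisance term whenever the threshold density is bounded above and below, even if it is nowhere continuous. Theorems~\ref{thm:bound} and~\ref{thm:eff} close the second gap. The variance can be reduced by an arbitrarily large factor, and in general no scalar weight is efficient.

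Several ingredients come from earlier work. The estimating function is that of KLS. Trading worst-case bias against noise over a convex class follows Donoho (1994) and Armstrong and Koles\'ar (2018), where the operator to be inverted is known. Hirshberg and Wager (2021) combine such weights with a pilot fit, and Mogstad et al.\ (2018) use convex restrictions on the curve to derive identification bounds. Inverse problems with unknown operators are usually studied under prescribed degrees of ill-posedness (Hoffmann and Reiss, 2008; Breunig and Johannes, 2016). Our main new step is Lemma~\ref{lem:key}, which shows that monotonicity of the first stage makes such conditions unnecessary here.

\section{Preliminaries}

\subsection{Data \& Notation}

The data are $n\ge4$ independent copies of $O=(X,Z,A,Y)$, with covariates $X$, instrument $Z$, binary treatment $A$ and outcome $Y$. The effect modifiers $V$ form a subvector of $X$, possibly empty. We rescale the instrument range of interest to $[0,1]$. The nuisance functions $\eta=(\pi,\lambda,\mu)$ are the density $\pi(t\mid x)$ of $Z$ given $X$ and the regressions $\lambda(x,t)$, $\mu(x,t)$ of $A$, $Y$ on $(X,Z)$. Put $\ell(t,v)=\E\{\lambda(X,t)\mid V=v\}$ and $m(t,v)=\E\{\mu(X,t)\mid V=v\}$.

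Estimates $\hat\eta$ come from independent data and are treated as fixed. Their errors at instrument level $t$ are $d_\pi(t)=[\E\{\hat\pi(t\mid X)-\pi(t\mid X)\}^2]^{1/2}$, and likewise $d_\lambda(t)$ and $d_\mu(t)$.

Throughout, $\epsilon=n^{-1/2}$, $\Pn$ is the sample average, and a prime on a function denotes its derivative in $t$. The space $L_p[0,1]$ has norm $\|\cdot\|_p$, unit ball $\B_p$ and conjugate exponent $p^*$. Sums of sets are Minkowski sums, in which $\R$ stands for the constant functions. The H\"older ball $\cC^s(L)$ contains the functions whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, the last being H\"older of order $s-\lceil s\rceil+1$ with constant $L$. Unnumbered constants $c,C$ may change between lines.

\subsection{Monotonicity}

We state the usual IV conditions in threshold form.

\begin{assumption}[Latent threshold]\label{a:iv}
$A=\one(Z\ge T)$ for a latent $T\in[-\infty,\infty]$, $Y=Y^A$ for potential outcomes $(Y^0,Y^1)$, and $(T,Y^0,Y^1)$ is independent of $Z$ given $X$.
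\end{assumption}

\begin{assumption}[Positivity and boundedness]\label{a:pos}
$|Y^0|,|Y^1|,|\hat\lambda|,|\hat\mu|\le1$, and for some $c_0\in(0,1/2]$ both $\pi(t\mid x)$ and $\hat\pi(t\mid x)$ lie in $[c_0,1/c_0]$ for $t\in[0,1]$.
\end{assumption}

Let $F$ be the law of $(T,V)$ restricted to $\{0<T<1\}$. Its total mass is the proportion of compliers. We do not require $F$ to have a density, and in Theorems~\ref{thm:lower} and~\ref{thm:main} it may vary freely with $n$.

\subsection{Estimand \& Identification}

The LIV curve is $\gamma(t,v)=\E(Y^1-Y^0\mid T=t,V=v)$. It is defined $F$-almost everywhere, and $\gamma\in\Gamma$ means that we have fixed a version lying in $\Gamma$. Our assumptions allow us to take
\[
\ell(t,v)=P(T\le t\mid V=v),\qquad m(t,v)=\E\{Y^0+(Y^1-Y^0)\one(T\le t)\mid V=v\}.
\]
A \emph{weight} is a function $u(t,v)$, of either sign, that is absolutely continuous in $t$ and vanishes at $t=0$ and $t=1$. For integrable $e$ and Lipschitz $f$ put $K_ef(t)=f(t)e(t)-\int_0^tf'e$. Integration by parts gives $\int u'K_ef=\int(uf)'e$. If $e$ is nondecreasing with Stieltjes measure $G$ on $(0,1)$, then also
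\begin{equation}\label{eq:parts}
K_ef(t)=\int_{(0,t]}f\,dG+\text{constant},\qquad \int_0^1u'K_ef=-\int uf\,dG .
\end{equation}
Thus, for Lipschitz $\gamma$, the function $m-K_\ell\gamma$ is constant in $t$. This is the identity $\gamma=m'/\ell'$ in a form that needs no derivative of $m$ or $\ell$.

For $g(t,v)$ extended by zero outside $[0,1]$, define
\[
\Lambda(g;\eta)=\int_0^1g(t,V)\lambda(X,t)\,dt+g(Z,V)\frac{A-\lambda(X,Z)}{\pi(Z\mid X)},
\]
and define $M(g;\eta)$ in the same way with $(Y,\mu)$ in place of $(A,\lambda)$. For a candidate curve $f$ let
\[
\varphi(u,f;\eta)=\Lambda\{(uf)';\eta\}-M(u';\eta).
\]
The KLS estimating function for a model $\gamma_\psi$ and scalar weight $w$ is $\varphi(w\dot\gamma_\psi,\gamma_\psi;\eta)$, where the dot is the gradient in $\psi$. As in their paper, iterated expectation gives
\begin{equation}\label{eq:dr0}
\E\Lambda(g;\hat\eta)=\E\int_0^1g\ell\,dt+\E\int_0^1g\,(\lambda-\hat\lambda)\frac{\pi-\hat\pi}{\hat\pi}\,dt ,
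\end{equation}
and similarly for $M$. By \eqref{eq:parts} and Cauchy--Schwarz,
\begin{equation}\label{eq:dr}
\Big|\E\varphi(u,f;\hat\eta)-\int u(\gamma-f)\,dF\Big|\le \frac1{c_0}\int_0^1\sup_v\{|(uf)'|+|u'|\}\,d_\pi(d_\lambda+d_\mu)\,dt .
\end{equation}

\begin{assumption}[Nuisance error]\label{a:rho}
$\|d_\pi(d_\lambda+d_\mu)\|_p\le\rho$ for given $p\in[1,\infty]$ and $\rho\ge0$.
\end{assumption}

For $p=1$ the left side is at most a constant times the product of $L_2(P)$ errors in the KLS theorem. The case $p=\infty$ corresponds to the errors used by Zeng et al.\ (2025), which are uniform in the instrument level.

\section{Main Results}

We first determine what accuracy is possible, then construct estimators and show that they reach it. Proofs are in the Supplementary Materials.

\subsection{Semiparametric Theory}

Consider first $V=\emptyset$. A \emph{convex model} is a convex set $\Gamma$ of Lipschitz curves that is compact in the supremum norm. A \emph{linear summary} is a linear functional $\theta$ whose restriction to $\Gamma$ is continuous. Examples are a value $\gamma(t_0)$, an integral of $\gamma$, a coefficient in a linear model, and a coefficient in the projection of $\gamma$ onto a misspecified linear model under a fixed measure.

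Let $\cU_\delta$ be the set of Lipschitz weights vanishing outside $(\delta,1-\delta)$. Define
\begin{gather*}
b(u;F,\Gamma)=\sup_{f\in\Gamma-\Gamma}\Big|\theta(f)-\int uf\,dF\Big|,\qquad N(u)=\epsilon\|u'\|_2+\rho\|u'\|_{p^*},\\
r_\delta(F)=\inf_{u\in\cU_\delta}\{b(u;F,\Gamma)+N(u)\}.
\end{gather*}
An analyst who knows $F$ can fix $f_0\in\Gamma$ and report $\theta(f_0)-\int uf_0\,dF-\Pn M(u';\hat\eta)$. By \eqref{eq:dr0} and Chebyshev's inequality, the error is at most $b(u;F,\Gamma)+O_P\{N(u)\}$. So this analyst attains the rate $r_0(F)$. The next result shows that nobody does better.

\begin{theorem}\label{thm:lower}
Let $\Gamma$ be a convex model of curves bounded by $1/4$, let $\theta$ be a linear summary, and let $F$ be any measure on $(0,1)$ of mass at most $1/2$. For every estimator $\hat\theta$, even one that uses $F$, there are a law and nuisance estimates satisfying Assumptions \ref{a:iv}--\ref{a:rho}, with threshold measure $F$ and curve $\gamma\in\Gamma$, such that
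\[
P\{|\hat\theta-\theta(\gamma)|\ge c\,r_0(F)\}\ge1/4 .
\]
The constant $c>0$ is absolute.
\end{theorem}

The bounds $1/4$ and $1/2$ in the hypotheses keep the outcome and treatment from being nearly deterministic.

For parametric models we can also find the best constant. Here $V$ is arbitrary.

\begin{assumption}[Correct parametric model]\label{a:par}
$\gamma=\gamma_{\psi_0}$ with $\psi_0\in\R^q$. Near $\psi_0$, the functions $\gamma_\psi$ and $\gamma_\psi'$ are twice continuously differentiable in $\psi$, and they and these derivatives are bounded by $L$. With $\dot\gamma=\dot\gamma_{\psi_0}$, the matrix $\int\dot\gamma\dot\gamma^\top dF$ is nonsingular. Finally, $\E\{\var(Y\mid X,Z,A)\mid X,Z\}\ge c_0$ when $Z\in[0,1]$.
\end{assumption}

Let $\mathcal M$ be the set of laws of $O$ for which $m-K_\ell\gamma_\psi$ is constant in $t$ for some $\psi$. Like KLS, we compute efficiency in the observed-data model, without the inequality constraints that Assumption~\ref{a:iv} implies. Let $\cH$ be the Hilbert space of weights with squared norm $\E\int_0^1u'(t,V)^2dt$, and write $\varphi_u=\varphi(u,\gamma;\eta)$.

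\begin{theorem}\label{thm:bound}
Under Assumptions \ref{a:iv}, \ref{a:pos} and \ref{a:par}, there is a unique $u^*\in\cH^q$ such that
\begin{equation}\label{eq:opt}
\E(\varphi_{u^*}\varphi_u)=\int u\dot\gamma\,dF\qquad\text{for all }u\in\cH .
\end{equation}
Its components satisfy $|u_j^{*\prime}|\le R$, with $R$ depending only on $(c_0,L)$. The matrix $\cI=\E\varphi_{u^*}^{\otimes2}$ is nonsingular, and every regular estimator of $\psi$ in $\mathcal M$ has asymptotic variance at least $\cI^{-1}$. For any $u\in\cH^q$ with $D=\int u\dot\gamma^\top dF$ invertible,
\begin{equation}\label{eq:gap}
\E(D^{-1}\varphi_u)^{\otimes2}-\cI^{-1}=\E\varphi_{D^{-1}u-\cI^{-1}u^*}^{\otimes2},
\end{equation}
which is zero only if $D^{-1}u=\cI^{-1}u^*$.
\end{theorem}

With $u=w\dot\gamma$, the first term of \eqref{eq:gap} is the asymptotic variance in the KLS theorem, so \eqref{eq:gap} is exactly the efficiency their estimator loses. Equation \eqref{eq:opt} is an instance of the classical condition for an optimal estimating function (Chamberlain, 1987; Newey and McFadden, 1994; see also Ai and Chen, 2012). The boundedness of $u^{*\prime}$ matters because it lets us attain $\cI^{-1}$ without strengthening the KLS condition on the nuisance errors.

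\subsection{Proposed Method}

\paragraph{Convex models.} A dyadic interval of level $j\ge0$ has the form $I=[i2^{-j},(i+1)2^{-j})\subset[0,1)$, and $\av_I$ denotes the average over $I$. Put $\tau_j=\epsilon(j+1)2^{j/2}$ and
\[
\cW=\{\xi\in L_1:|\av_I\xi|\le\tau_j\text{ for all }j\text{ and all }I\text{ of level }j\},\qquad \cS=\cW+\rho\B_p .
\]
The set $\cW$ is a multiscale bound on noise, in the spirit of Davies and Kovac (2001), and $\rho\B_p$ allows for nuisance bias. Note that $\epsilon\B_2\subset\cW$. Fix $\alpha\in(0,1)$ and $\delta=2^{-k}$ with $k\ge2$. Split the sample into halves with averages $\Pn^1$ and $\Pn^2$.

\begin{enumerate}
\item On each dyadic bin $I$ with $1/(2n)<|I|\le1/n$, set $\hat\ell=\Pn^1\Lambda(\one_I;\hat\eta)/|I|$ and $\hat m=\Pn^1M(\one_I;\hat\eta)/|I|$. Choose a nondecreasing right-continuous $\tilde\ell$, valued in $[0,1]$, with $\hat\ell-\tilde\ell\in C_1\cS$. Let $\tilde F$ be its Stieltjes measure on $(0,1)$. Choose $\tilde\gamma$ in
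\[
\hat\Gamma=\{f\in\Gamma:\hat m-K_{\hat\ell}f\in\R+C_2\cS\}.
\]
\item Choose $\hat u\in\cU_\delta$ that minimizes $b(u;\tilde F,\hat\Gamma)+C_3k^{3/2}N(u)$ to within a factor of two, and call the value attained $\hat r$. (If the infimum is zero, $u=0$ attains it.)
\item Report $\hat\theta=\theta(\tilde\gamma)+\Pn^2\varphi(\hat u,\tilde\gamma;\hat\eta)$ and the interval $\hat\theta\pm\hat r$.
\end{enumerate}
Any measurable choices may be used. If Step 1 has no solution, the output is arbitrary.

\paragraph{Parametric models.} Fix $R$ at least as large as in Theorem~\ref{thm:bound}. Take increasing finite sets $\mathcal G_n$ with $\log|\mathcal G_n|=o(n)$, whose union is a dense subset of $\{u\in\cH:|u'|\le R\}$. For example, let $u'$ range over rational step functions on dyadic boxes that are bounded by $R$ and integrate to zero in $t$.

Split the sample into thirds. Fit $\hat\eta$ on the first, and compute a preliminary estimate $\tilde\psi$, such as that of KLS, from the first two. For $j=1,\dots,q$, let $\hat u_j$ minimize
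\begin{equation}\label{eq:crit}
\Pn^2\big[\varphi(u,\gamma_{\tilde\psi};\hat\eta)^2+2\Lambda\{(u\dot\gamma_{\tilde\psi,j})';\hat\eta\}\big]
\end{equation}
over $\mathcal G_n$. With $\hat D=-\Pn^3\Lambda\{(\hat u\dot\gamma_{\tilde\psi}^\top)';\hat\eta\}$, compute $\tilde\psi+\hat D^{-1}\Pn^3\varphi(\hat u,\gamma_{\tilde\psi};\hat\eta)$. Let $\hat\psi$ be the average of this quantity over the three cyclic rotations of the folds, as in cross-fitting (Chernozhukov et al., 2018).

\subsection{Finite-Sample \& Asymptotic Theory}

Our main theorem says that little or nothing is lost by not knowing $F$.

\begin{theorem}\label{thm:main}
Let $V=\emptyset$ and $s>3/2$. There are constants $C_1,C_2,C_3,C$, depending only on $(s,L,c_0,\alpha)$, with the following property. For every convex model $\Gamma\subset\cC^s(L)$, every linear summary $\theta$, and every law satisfying Assumptions \ref{a:iv}--\ref{a:rho} with $\gamma\in\Gamma$, we have with probability at least $1-\alpha$
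\[
|\hat\theta-\theta(\gamma)|\le\hat r\le Ck^{3/2}r_\delta(F).
\]
On this event:
\begin{enumerate}
\item[(a)] If $k=\lceil\log_2n\rceil$, then $\hat r\le C(\log n)^{3/2}r_0(F)$.
\item[(b)] If $\delta\le1/8$, then $\hat r\le C_\delta r_0(F)$, with $C_\delta$ depending also on $\delta$, in each of two cases: (i) $F$ is carried by $[2\delta,1-2\delta]$; (ii) $F$ is arbitrary, $\Gamma=\cC^s(L)$, and $\theta(f)$ depends only on the restriction of $f$ to $[2\delta,1-2\delta]$.
\end{enumerate}
\end{theorem}

No constant depends on $F$. The interval is therefore valid at every instrument strength, including when $\theta(\gamma)$ is only partially identified.

The following calculation gives some intuition. Replacing $F$ by $\tilde F$ creates an error containing the product $(\tilde\gamma-\gamma)(\tilde\ell-\ell)$. For uniform thresholds, a Lipschitz curve can be estimated at rate $n^{-1/5}$ and a monotone function at rate $n^{-1/3}$, so the product is $o(n^{-1/2})$. For general $F$ either factor can be large, but they are large in different places. The curve is hard to estimate where thresholds are scarce, and there $\ell$ is nearly flat and easy to estimate. Lemma~\ref{lem:key} makes this exact.

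\begin{theorem}\label{thm:eff}
Let $V$ be arbitrary and let Assumptions \ref{a:iv}, \ref{a:pos} and \ref{a:par} hold. Suppose that, in each rotation and for some $\rho_n\to0$,
\[
\|d_\pi+d_\lambda+d_\mu\|_2=o_P(1),\quad \|d_\pi(d_\lambda+d_\mu)\|_1=O_P(\rho_n),\quad \tilde\psi-\psi_0=O_P(n^{-1/2}+\rho_n).
\]
Then $\hat\psi-\psi_0=\cI^{-1}\Pn\varphi_{u^*}+o_P(n^{-1/2})+O_P(\rho_n)$. If $\rho_n=o(n^{-1/2})$, then $\sqrt n(\hat\psi-\psi_0)\rightsquigarrow N(0,\cI^{-1})$, so the bound of Theorem~\ref{thm:bound} is attained.
\end{theorem}

The condition on $\tilde\psi$ is the rate that the KLS theorem provides, and $\rho_n=o(n^{-1/2})$ is their condition for normality. No rate is needed for estimating the weight.

\subsection{Necessity of the Smoothness Condition}

For rougher models, ignorance of $F$ can cost a power of $n$, even with a strong randomized instrument.

\begin{theorem}\label{thm:sharp}
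Let $1/2<s<3/2$, $\rho=0$ and $\theta(\gamma)=\int_0^1\gamma$. For all large $n$ there are a convex model $\Gamma_n\subset\cC^s(L)$ and a family $\mathcal F_n$ of measures with densities in $[1/4,3/4]$ such that:
\begin{enumerate}
\item[(a)] $r_0(F)\le r_{1/4}(F)\le Cn^{-1/2}$ for every $F\in\mathcal F_n$;
\item[(b)] every estimator has error at least $cn^{-2s/(2s+3)}$ with probability at least $1/4$, under some law satisfying Assumptions \ref{a:iv}--\ref{a:rho} with $F\in\mathcal F_n$ and $\gamma\in\Gamma_n$.
\end{enumerate}
\end{theorem}

Since $2s/(2s+3)<1/2$ and H\"older balls are nested up to constants, no estimator satisfies the conclusion of Theorem~\ref{thm:main} for any $s<3/2$.

\section{Illustration}

\paragraph{Linear models.} Let $\gamma_\psi=\mathbf h^\top\psi$ with $\psi$ in a compact convex set, and let $\theta(\gamma_\psi)=\psi_j$. If $w\in\cU_\delta$ and $D=\int w\mathbf h\mathbf h^\top dF$ is invertible, the weight $u=w(D^{-1}\mathbf h)_j$ has $b(u;F,\Gamma)=0$. Hence $r_\delta(F)\le N(u)=O(n^{-1/2}+\rho)$, which for $p=1$ is the KLS rate.

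\paragraph{The curve at a point.} In the next result $\kappa$ measures instrument strength and may tend to zero. The exponent $a$ lets the threshold density vanish or blow up at the target.

\begin{corollary}\label{cor}
Let $\Gamma=\cC^s(L)$ with $s>3/2$, and $\theta(\gamma)=\gamma(t_0)$ with $0<t_0<1$. Suppose that on a fixed neighborhood of $t_0$, $F$ has a density lying between fixed positive multiples of $\kappa|t-t_0|^{a-1}$, where $a>0$. Then
\[
r_0(F)\asymp\min\Big\{1,\ (n\kappa^2)^{-\frac{s}{2s+2a+1}}+(\rho/\kappa)^{\frac{s}{s+a+1/p}}\Big\}.
\]
\end{corollary}

Theorem~\ref{thm:main}(b) attains this rate with no logarithm and no knowledge of $\kappa$ or $a$. By Theorem~\ref{thm:lower}, applied to a smaller ball if necessary, it is minimax whenever $F$ has mass at most $1/2$. For $a=1$, $\kappa\asymp1$ and $p=\infty$ it equals $n^{-s/(2s+3)}+\rho^{s/(s+1)}$. The first term is the usual rate for estimating $m'$ and $\ell'$ when $m$ and $\ell$ have $s+1$ derivatives. Here they need only be Lipschitz near $t_0$.

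\paragraph{Efficiency gains.} Suppose there are no covariates, $Z$ is uniform on $[0,1]$, and $Y^0=Y^1$ is an independent fair sign. Then $\gamma=0$ and $\E\varphi_u^2=\int u'^2$, so \eqref{eq:opt} becomes $-u^{*\prime\prime}=\dot\gamma\,dF/dt$.

For the model $\gamma_\psi=\psi$, let $F$ spread mass $1/2$ uniformly over $[h,2h]$. Then $\cI=\var\ell(Z)\ge h(1-2h)/4$. A fixed KLS weight $w$ has variance $\|w'\|_2^2/(\int w\,dF)^2\ge\|w'\|_2^2/(h\|w'\|_\infty)^2$. The ratio of this to $\cI^{-1}$ is at least of order $1/h$.

For the model $\gamma_\psi=\psi_1+\psi_2t$, let $F$ have density $(1+t)/3$. Then
\[
u_1^*=t(1-t)(4+t)/18,\qquad u_2^*=t(1-t)(3+3t+t^2)/36 .
\]
If a scalar weight $w$ were efficient, \eqref{eq:gap} would make $u^*$ a linear transform of $w(t)(1,t)^\top$. Then $u_2^*/u_1^*$ would be a ratio of affine functions, which it is not. So every KLS estimator is inefficient in this example.

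\section{Discussion}

We have shown that the KLS estimating function with a learned weight is rate-optimal, up to at most a logarithmic factor, at each threshold distribution, and that it is efficient in correct parametric models. Monotonicity, usually invoked for identification, also supplies all the regularity that the first stage needs.

The results have limits. We keep positivity and assume bounded outcomes. Theorem~\ref{thm:main} concerns the curve without effect modifiers, and it takes $\Gamma$ and $\rho$ as inputs. We have not settled the case $s=3/2$ or how much of the logarithmic factor in part (a) is needed, and we have not studied computation. Finally, when a misspecified model and a fixed smooth weight are used to define a projection, the KLS estimator is already efficient for that projection, and we claim no gain there.

\section{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
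Ai, C. and Chen, X. (2012). The semiparametric efficiency bound for models of sequential moment restrictions containing unknown functions. \emph{J. Econometrics} 170.

Armstrong, T. B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Birman, M. S. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sbornik} 73.

Breunig, C. and Johannes, J. (2016). Adaptive estimation of functionals in nonparametric instrumental regression. \emph{Econometric Theory} 32.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34.

Chernozhukov, V. et al.\ (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics J.} 21.

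Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. \emph{Ann. Statist.} 29.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22.

Heckman, J. J. and Vytlacil, E. (2005). Structural equations, treatment effects, and econometric policy evaluation. \emph{Econometrica} 73.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49.

Hoffmann, M. and Reiss, M. (2008). Nonlinear estimation for linear inverse problems with error in the operator. \emph{Ann. Statist.} 36.

Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Kennedy, E. H., Lorch, S. A. and Small, D. S. (2019). Robust causal inference with continuous instruments using the local instrumental variable curve. \emph{J. R. Statist. Soc. B} 81. arXiv:1607.02566.

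Mogstad, M., Santos, A. and Torgovitsky, A. (2018). Using instrumental variables for inference about policy relevant treatment parameters. \emph{Econometrica} 86.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics} 4.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Statist.} 3.

Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Vytlacil, E. (2002). Independence, monotonicity, and latent index models: an equivalence result. \emph{Econometrica} 70.

Wyner, A. D. (1975). The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21.

Zeng, Z., Levis, A. W., Lee, J., Kennedy, E. H. and Keele, L. (2025). Nonparametric estimation of local treatment effects with continuous instruments. arXiv:2504.03063.
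\par}

\newpage
\begin{center}\Large\bf Supplementary Materials\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Theorem \ref{thm:lower}}

Write $H_f(t)=\int_{(0,t]}f\,dF$. We begin by expressing $r_\delta$ as a modulus of continuity, in the manner of Donoho (1994).

\begin{lemma}\label{lem:dual}
Call $f\in\Gamma-\Gamma$ \emph{$\delta$-feasible} if $|\int uf\,dF|\le N(u)$ for all $u\in\cU_\delta$. Then $r_\delta(F)$ is the maximum of $\theta(f)$ over $\delta$-feasible $f$. Moreover, $f$ is $\delta$-feasible if and only if $H_f=\bar c+a+B$ on $[\delta,1-\delta]$, with $\bar c$ constant, $a\in\epsilon\B_2$ and $B\in\rho\B_p$. One can arrange that $|\bar c|\le\|H_f\|_\infty$ and $|a|,|B|\le2\|H_f\|_\infty$.
\end{lemma}

\begin{proof}
The set $\Gamma-\Gamma$ is symmetric, so $r_\delta(F)=\inf_u\max_f\{\theta(f)-\int uf\,dF+N(u)\}$. The objective is continuous and affine in $f$, which ranges over a compact convex set, and continuous and convex in $u$ for the Lipschitz norm. Under these conditions the minimax theorem (Sion, 1958) lets us exchange the two operations. By homogeneity, the infimum over $u$ is $\theta(f)$ if $f$ is feasible and $-\infty$ otherwise.

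Next, $\int uf\,dF=-\int u'H_f$, and $u'$ ranges over all bounded functions on $[\delta,1-\delta]$ with integral zero. The convex set $\R+\epsilon\B_2+\rho\B_p$ is closed in $L_1[\delta,1-\delta]$, because $\B_2$ is weakly compact, $\B_p$ is closed and bounded, and $\R$ is one-dimensional. Its support function at a bounded $g$ is $\epsilon\|g\|_2+\rho\|g\|_{p^*}$ if $\int g=0$, and infinite otherwise. The equivalence follows by separation.

Finally, truncating $\bar c$ at $\pm\|H_f\|_\infty$ does not increase $|H_f-\bar c|$ anywhere. We then split the new $H_f-\bar c$ pointwise in the ratio $|a|:|B|$.
\end{proof}

\paragraph{A basic experiment.} Let $X$ and $Z$ be independent and uniform on $[0,1]$. Independently of them, let $T=-\infty$ with probability $1/4$, let $T$ follow $F$ on $(0,1)$, and let $T=\infty$ otherwise. Let $Y^0$ be an independent fair sign. Let $Y^1$ be a sign with conditional mean $\gamma(T)\one(0<T<1)$. Take $\hat\pi=1$ and $\hat\lambda=\hat\mu=0$.

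Write $P[F,y]$ for the observed law in which $X$ is uniform and independent of the rest, $Z$ is uniform, $Y=\pm1$, and
\[
\E(A\mid Z)=\ell(Z)=\tfrac14+F(0,Z],\qquad \E(AY\mid Z)=y(Z),\qquad \E\{(1-A)Y\mid Z\}=0 .
\]
The basic experiment has law $P[F,H_\gamma]$. Given $Z$, the four cells of $(A,Y)$ have probabilities $(\ell\pm y)/2$ and $(1-\ell)/2$ (twice). These are at least $1/32$ when $|y|\le3/16$. For two such laws, therefore,
\begin{equation}\label{eq:chi}
1+\chi^2\big(P[F_1,y_1]^n,P[F_2,y_2]^n\big)\le\exp\{Cn(\|\ell_1-\ell_2\|_2^2+\|y_1-y_2\|_2^2)\}.
\end{equation}
We use the standard testing bound. Suppose the target is constant under each of two priors, the two values differ by $\Delta$, and the mixture laws are within $1/2$ in total variation. Then any estimator errs by at least $\Delta/2$ with probability at least $1/4$ under some law in the support of one of the priors.

\paragraph{The two hypotheses.} Let $f=\gamma_1-\gamma_0$ attain $r_0(F)$ in Lemma~\ref{lem:dual}. Since $|H_f|\le1/4$, we have $H_f=\bar c+a+B$ with $|\bar c|\le1/4$ and $|a|,|B|\le1/2$. Put $\bar B=\int_0^1B$ and let $0<c_1\le1/32$.

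The first hypothesis is the basic experiment with curve $\gamma_0$. The second has curve $\gamma_0+c_1f\in\Gamma$, and hides the term $B$ in confounding by the random-sign device of Robins et al.\ (2009) and Balakrishnan et al.\ (2023). Divide the range of $X$ into $4n^2$ equal cells, and let $S(x)$ be an independent fair sign on each. Change the instrument density to
\[
\pi(t\mid x)=1-8c_1S(x)\{B(t)-\bar B\}\in[1/2,3/2],
\]
and change the mean of $Y^1$ among units with $T=-\infty$ to $S(X)/2-4c_1(\bar c+\bar B)\in[-1,1]$. Neither change affects $F$ or the curve. Also $\|d_\pi(d_\lambda+d_\mu)\|_p\le16c_1\|B-\bar B\|_p\le\rho$, so all the assumptions hold for each $S$.

Now $\E(AY\mid X,Z)=H_{\gamma_0}+c_1(a+B-\bar B)+S/8$. Multiplying by $\pi$ and averaging over the sign gives $H_{\gamma_0}+c_1a$, while $\pi$ itself averages to one. So one observation has averaged law $P[F,H_{\gamma_0}+c_1a]$, and $|H_{\gamma_0}+c_1a|\le3/16$.

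Observations in distinct cells involve independent signs, and two observations share a cell with probability at most $1/4$. The mixture is thus within $1/4$ of $P[F,H_{\gamma_0}+c_1a]^n$ in total variation. By \eqref{eq:chi} and $n\|a\|_2^2\le1$, this is within $1/4$ of $P[F,H_{\gamma_0}]^n$ when $c_1$ is a small absolute constant. The targets differ by $c_1r_0(F)$, and the testing bound completes the proof. \qed

\section{Proof of Theorem \ref{thm:bound}}

\paragraph{Existence.} Every weight satisfies $\sup_t|u(t,v)|\le\|u'(\cdot,v)\|_2$. Together with Assumption~\ref{a:pos}, this gives the upper bound in
\begin{equation}\label{eq:coer}
c_0^2\|u'(\cdot,V)\|_2^2\le\E(\varphi_u^2\mid V)\le C\|u'(\cdot,V)\|_2^2 .
\end{equation}
The lower bound follows from $\var(\varphi_u\mid X,Z,A)=(u'/\pi)^2\var(Y\mid X,Z,A)$. Hence $\E(\varphi_u\varphi_{\tilde u})$ is an equivalent inner product on $\cH$. The functional $u\mapsto\int u\dot\gamma_j\,dF$ is bounded, so the Riesz theorem gives a unique $u^*$. Write $\varphi^*=\varphi_{u^*}$.

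Suppose $a^\top\cI a=0$. Then \eqref{eq:opt} with $u=t(1-t)a^\top\dot\gamma$ shows that $a^\top\dot\gamma=0$ $F$-almost everywhere, so $a=0$. Also $\E(\varphi_u\varphi^{*\top})=D$ by \eqref{eq:opt}, and expanding the square gives \eqref{eq:gap}. The equality case follows from \eqref{eq:coer}.

\paragraph{Boundedness.} Apply \eqref{eq:opt} to $u^*_j$ times the indicator of an arbitrary set of values of $V$. This gives $\E(\varphi_j^{*2}\mid V)\le L\|u_j^{*\prime}(\cdot,V)\|_2$. By \eqref{eq:coer}, $\|u_j^{*\prime}(\cdot,V)\|_2\le L/c_0^2$ almost surely. In particular $u^*$ and $\varphi^*_X=\E(\varphi^*\mid X)$ are bounded. Moreover, for $Z\in[0,1]$,
\begin{equation}\label{eq:res}
\varphi^*-\varphi^*_X=\frac{-u^{*\prime}\{Y-\mu-\gamma(A-\lambda)\}+u^*\gamma'(A-\lambda)}{\pi},
\end{equation}
and the difference is zero for other $Z$.

Put $\ell^\circ(t,v)=\E\{\E(\varphi^*A\mid X,Z=t)\mid V=v\}$, and define $m^\circ$ with $Y$ in place of $A$. Iterated expectation and \eqref{eq:parts} give
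\[
\E(\varphi^*\varphi_u)=\E\int_0^1u'(K_{\ell^\circ}\gamma-m^\circ)\,dt,\qquad \int u\dot\gamma\,dF=-\E\int_0^1u'K_\ell\dot\gamma\,dt .
\]
Here $u'$ is an arbitrary square-integrable function with integral zero in $t$. So \eqref{eq:opt} says that, for some function $\beta$,
\begin{equation}\label{eq:el}
m^\circ-K_{\ell^\circ}\gamma-K_\ell\dot\gamma=\beta(v).
\end{equation}
Each component of $\ell^\circ$ and $m^\circ$ is bounded by $C(1+|u_j^{*\prime}|)$, and so has bounded $L_1$ norm in $t$. Integrating \eqref{eq:el} over $t$ shows that $\beta$ is bounded. Then \eqref{eq:el} shows that $m^\circ-\gamma\ell^\circ$ is bounded. But by \eqref{eq:res},
\[
m^\circ-\gamma\ell^\circ=-u^{*\prime}\,\E\Big\{\frac{\var(Y-\gamma A\mid X,Z=t)}{\pi(t\mid X)}\Bigm|V=v\Big\}+O(1),
\]
and the expectation is at least $c_0^2$. Hence $|u_j^{*\prime}|\le R$, and $\varphi^*$ is bounded.

\paragraph{A least favorable submodel.} Let
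\[
W=\one(0\le Z\le1)\,\frac{Y-\E(Y\mid X,Z,A)}{\E\{\var(Y\mid X,Z,A)\mid X,Z\}} .
\]
Then $W$ is bounded, $\E(W\mid X,Z,A)=0$, and $\E(WY\mid X,Z)=1$ for $Z\in[0,1]$. For small $\zeta\in\R^q$, keep $\pi$ fixed, multiply the law of $X$ by $1+\zeta^\top\varphi_X^*$, and multiply the law of $(A,Y)$ given $(X,Z)$ by
\[
1+\zeta^\top(\varphi^*-\varphi^*_X)+g_\zeta(Z,V)W,
\]
with $g_\zeta$ still to be chosen. The model is correct, so $\E(\varphi_X^*\mid V)=0$ and the law of $V$ does not change. Consequently
\[
\ell_\zeta=\ell+\zeta^\top\ell^\circ+O(|\zeta|^2),\qquad m_\zeta=m+\zeta^\top m^\circ+g_\zeta+O(|\zeta|^2),
\]
with uniform remainders that do not involve $g_\zeta$. By \eqref{eq:el}, $m_\zeta-K_{\ell_\zeta}\gamma_{\psi_0+\zeta}$ is the sum of a function of $v$, the function $g_\zeta$, and such a remainder. Choose $g_\zeta=O(|\zeta|^2)$ to cancel the remainder.

The resulting law lies in $\mathcal M$ and has parameter $\psi_0+\zeta$. Its density relative to the truth is $1+\zeta^\top\varphi^*+O(|\zeta|^2)$ uniformly. The submodel is therefore differentiable in quadratic mean, with nonsingular information $\cI$. In such a model, the limit law of any regular estimator is $N(0,\cI^{-1})$ convolved with another law (van der Vaart, 1998, Theorem 8.8). \qed

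\section{Proof of Theorem \ref{thm:main}}

Since $\cC^s(L)\subset\cC^2(L)$ for $s>2$, we may assume $3/2<s\le2$, except in case (ii) of part (b). The two lemmas below are deterministic and hold for any $\epsilon>0$ and $\rho\ge0$. We use repeatedly that $\tau_{j-1}\le\tau_j\le3\tau_{j-1}$.

\begin{lemma}\label{lem:mult}
If $f\in\cC^s(2L)$ and $e\in\cS$, then $\sup_t|\int_0^tf'e|\le C(\epsilon+\rho)$ and $K_ef\in C\cS$.
\end{lemma}

\begin{proof}
Let $\xi\in\cW$, and let $g$ be $f$ or $f'$. Both are bounded and H\"older of order $s-1>1/2$. Let $g_i$ be the step function equal to the left-endpoint value of $g$ on each interval of level $i$. For $I$ of level $j$, the expansion $g=g_j+\sum_{i>j}(g_i-g_{i-1})$ gives
\[
|\av_I(g\xi)|\le C\tau_j+C\sum_{i>j}2^{-i(s-1)}\tau_i\le C\tau_j .
\]
So $g\cW\subset C\cW$, and hence $g\cS\subset C\cS$.

Any interval $[0,t)$ is a disjoint union of dyadic intervals, at most one of each level. The primitive of an element of $\cS$ is therefore bounded by $\sum_j2^{-j}\tau_j+\rho\le C(\epsilon+\rho)$. Both claims follow, because $(\epsilon+\rho)\B_\infty\subset\cS$.
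\end{proof}

The next lemma is the core of the argument. Its proof uses two nested adaptive dyadic partitions, of the kind introduced by Birman and Solomyak (1967).

\begin{lemma}\label{lem:key}
Let $G$ be a finite positive measure on $(0,1)$. Let $f$ be $1$-Lipschitz with $|f|\le1$, and let $e$ satisfy $|e(t_2)-e(t_1)|\le G(t_1,t_2]$ for $0<t_1<t_2<1$. Suppose $e\in\cS$ and $H\in\R+\cS$, where $H(t)=\int_{(0,t]}f\,dG$. Then, for $\delta=2^{-k}$ and an absolute constant $C$,
\[
\int_0^1|u'fe|\le Ck^{3/2}N(u)\qquad\text{for all }u\in\cU_\delta .
\]
\end{lemma}

\begin{proof}
Write $e=\xi_1+B_1$ and $H=\text{constant}+\xi_2+B_2$, with $\xi_i\in\cW$ and $B_i\in\rho\B_p$. Extend $B_2$ by zero outside $[0,1]$.

Call the intervals $[2^{-j},2^{1-j})$ and $[1-2^{1-j},1-2^{-j})$, for $2\le j\le k$, \emph{roots}. They partition $[\delta,1-\delta)$. Below, $J$ is a dyadic interval inside a root and $j$ is its level. Both of its neighbors $J_-,J_+$ of the same level lie in $[0,1)$. Write $3J$ and $7J$ for its concentric dilations, and put $z_J=G(J)/\tau_j$.

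\emph{Step 1: $f$ is small where $G$ is large.} We have $\av_{J_+}H-\av_{J_-}H=\int\chi f\,dG$, where $0\le\chi\le1$, $\chi=1$ on $J$, and $\chi=0$ off $3J$. On $3J$, the function $f$ is within $2|J|$ of its value at any point of $J$. Since $G$ is positive and $\int\chi\,dG\ge G(J)$, whenever $z_J>0$ we get
\begin{equation}\label{eq:local}
\sup_J|f|\le2|J|+\frac1{z_J}\Big(2+\frac1{\tau_j|J|}\int_{3J}|B_2|\Big).
\end{equation}

\emph{Step 2: a coarse partition for $f$.} Let $\mathcal J$ be the set of maximal dyadic intervals inside roots with $z_J\le1/|J|$. It is a finite partition of $[\delta,1-\delta)$, because $G$ is finite and $\tau_j\to\infty$. For $J\in\mathcal J$ put $y_J=\max(1,z_J)$ if $J$ is a root, and $y_J=1/|J|$ otherwise. In both cases $\max(1,z_J)\le y_J\le1/|J|$. With $\beta_J=|J|^{-1}\int_{7J}|B_2|$, we claim that
\begin{equation}\label{eq:f}
\sup_J|f|\le C(1+\beta_J/\tau_j)/y_J .
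\end{equation}
For a root, use $|f|\le1$ if $z_J\le1$ and \eqref{eq:local} otherwise. If $J$ is not a root, its parent $J^\uparrow$ has $z_{J^\uparrow}>1/(2|J|)$ and $3J^\uparrow\subset7J$, so \eqref{eq:f} follows from \eqref{eq:local} for $J^\uparrow$.

\emph{Step 3: a fine partition for $e$.} Partition each $J\in\mathcal J$ into its maximal dyadic subintervals $I$ with $z_I\le1$. On such an $I$, of level $i$, put $\sigma=\tau_i$ and $\bar B_1=\av_IB_1$. Both the oscillation of $e$ on $I$ and $|\av_I\xi_1|$ are at most $\tau_i$. Hence
\begin{equation}\label{eq:e}
|e|\le2\sigma+|\bar B_1|,\qquad\|\bar B_1\|_p\le\rho ,
\end{equation}
the latter by Jensen's inequality. If $I\ne J$, then $\tau_{i-1}<G(I^\uparrow)\le G(J)\le y_J\tau_j$. So in all cases $\sigma\le3y_J\tau_j$ on $J$.

The number of dyadic subintervals of $J$ of level $j+r$ with $z>1$ is at most
\[
\min\{2^r,G(J)/\tau_{j+r}\}\le\min\{2^r,y_J2^{-r/2}\}\le y_J^{3/4}2^{-r/8}.
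\]
Every cell $I\ne J$ is a child of such an interval, and then $\int_I\sigma^2=\epsilon^2(j+r+2)^2$. Summing over $r$ gives
\begin{equation}\label{eq:sigma}
\int_J\sigma^2\le C\epsilon^2(j+1)^2y_J^{3/4}=C|J|\tau_j^2y_J^{3/4},
\end{equation}
which also holds when $J$ is its own only cell.

\emph{Step 4: the product.} By \eqref{eq:f} and \eqref{eq:e}, on $[\delta,1-\delta)$ we have $|fe|\le|\bar B_1|+C(h_1+h_2)$, where
\[
h_1=\sum_{J\in\mathcal J}\one_J\frac{\sigma}{y_J},\qquad h_2=\sum_{J\in\mathcal J}\one_J\beta_Jv_J,\qquad v_J=\frac{\sigma}{3y_J\tau_j}.
\]
There are fewer than $2k$ roots. There are at most $2^j$ other members of $\mathcal J$ of level $j$, each with $y_J=2^j$. So \eqref{eq:sigma} gives
\[
\|h_1\|_2^2\le C\epsilon^2\sum_J(j+1)^2y_J^{-5/4}\le C\epsilon^2\Big\{2k(k+1)^2+\sum_j(j+1)^22^{-j/4}\Big\}\le C\epsilon^2k^3 .
\]
On $J$ we have $v_J\le1$, and $\av_Jv_J\le Cy_J^{-5/8}$ by \eqref{eq:sigma} and Cauchy--Schwarz. If $p=\infty$, then $h_2\le7\rho$. If $p<\infty$, then $\beta_J^p\le7^{p-1}|J|^{-1}\int_{7J}|B_2|^p$. A point lies in at most seven of the sets $7J$ of any one level, so
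\[
\|h_2\|_p^p\le C7^{p-1}\sum_Jy_J^{-5/8}\int_{7J}|B_2|^p\le C7^{p-1}\rho^p\Big(2k+7\sum_j2^{-5j/8}\Big).
\]
In both cases $\|h_2\|_p\le Ck\rho$. H\"older's inequality completes the proof.
\end{proof}

\paragraph{The first half of the sample.} Let $\Pi$ denote averaging over the bins of Step 1 of the method. By \eqref{eq:dr0} and Assumption~\ref{a:rho},
\[
\hat\ell-\ell=\xi+(\Pi\ell-\ell)+\Pi B,\qquad \xi=\hat\ell-\E\hat\ell,\qquad \|\Pi B\|_p\le\|B\|_p\le\rho/c_0 .
\]
Since $\ell$ has total variation at most one, $\Pi\ell-\ell\in\epsilon\B_2\subset\cW$.

The variable $\Lambda(\one_I;\hat\eta)$ is bounded by $C$ and has second moment at most $C|I|$. If $I$ is dyadic of level $j$ and no shorter than a bin, Bernstein's inequality gives, for $x\ge1$,
\[
\Big|\int_I\xi\Big|\le C\big(\sqrt{|I|x/n}+x/n\big)\le Cx\sqrt{|I|/n}
\]
with probability at least $1-2e^{-x}$. Take $x=(j+1)\log(16/\alpha)$. The failure probabilities then sum to at most $\sum_j(\alpha/8)^{j+1}\le\alpha/7$. The resulting bound $|\av_I\xi|\le C\tau_j$ extends to shorter intervals, because $\xi$ is constant on bins and $\tau_j$ increases.

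The same argument applies to $\hat m$, since $m$ has total variation at most two. So for a suitable $C_1$, with probability at least $1-\alpha/2$,
\[
\hat\ell-\ell\in C_1\cS\qquad\text{and}\qquad\hat m-m\in C_1\cS .
\]
We work on this event. A choice of $\tilde\ell$ exists, since $\ell$ is one, and any choice has $e=\tilde\ell-\ell\in2C_1\cS$. Also
\[
\hat m-K_{\hat\ell}\gamma=(\hat m-m)+(m-K_\ell\gamma)-K_{\hat\ell-\ell}\gamma ,
\]
so Lemma~\ref{lem:mult} shows that $\gamma\in\hat\Gamma$ for a suitable $C_2$.

\paragraph{Replacing $F$ by $\tilde F$.} Let $f\in\hat\Gamma-\hat\Gamma$, so that $K_{\hat\ell}f\in\R+2C_2\cS$. By Lemma~\ref{lem:mult}, both $K_\ell f$ and $K_{\tilde\ell}f$ lie in $\R+C\cS$. By \eqref{eq:parts}, so does $\int_{(0,\cdot]}f\,dG$ for $G=F+\tilde F$. The increments of $e$ are dominated by $G$. Lemma~\ref{lem:key} therefore applies to $f/(2L)$, with $(\epsilon,\rho)$ multiplied by a constant. Using it together with Lemma~\ref{lem:mult}, we obtain, simultaneously for all such $f$ and all $u\in\cU_\delta$,
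\begin{equation}\label{eq:swap}
\Big|\int uf\,d(\tilde F-F)\Big|=\Big|\int u'K_ef\Big|\le\int|u'fe|+C(\epsilon+\rho)\|u'\|_1\le C_4k^{3/2}N(u).
\end{equation}
Take $C_3\ge C_4$. Since $\hat\Gamma\subset\Gamma$, inequality \eqref{eq:swap} gives
\[
\hat r\le2\inf_{u\in\cU_\delta}\{b(u;F,\Gamma)+2C_3k^{3/2}N(u)\}\le4C_3k^{3/2}r_\delta(F).
\]

\paragraph{The second half of the sample.} Condition on the first half, and put $f=\gamma-\tilde\gamma\in\hat\Gamma-\hat\Gamma$. We have $|(\hat u\tilde\gamma)'|\le L(|\hat u'|+\|\hat u'\|_1)$. So $\varphi(\hat u,\tilde\gamma;\hat\eta)$ has variance at most $C\|\hat u'\|_2^2$, and by \eqref{eq:dr} its mean is within $C\rho\|\hat u'\|_{p^*}$ of $\int\hat uf\,dF$. By Chebyshev's inequality and \eqref{eq:swap}, with conditional probability at least $1-\alpha/2$,
\[
|\hat\theta-\theta(\gamma)|\le\Big|\theta(f)-\int\hat uf\,dF\Big|+C_5N(\hat u)\le b(\hat u;\tilde F,\hat\Gamma)+(C_4k^{3/2}+C_5)N(\hat u).
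\]
With $C_3=C_4+C_5$, the right side is at most $\hat r$. This proves the main inequality.

\paragraph{Parts (a) and (b).} It remains to bound $r_\delta(F)$ by a constant times $r_0(F)$. Let $f$ be $\delta$-feasible with $\theta(f)=r_\delta(F)$, as in Lemma~\ref{lem:dual}.

For (a), we have $\delta\le1/n$. Extend the decomposition $H_f=\bar c+a+B$ to $[0,1]$ by taking $a=H_f-\bar c$ and $B=0$ on the two end intervals. There $|a|\le4L$, so $\|a\|_2\le(1+6L)\epsilon$. Thus $f/(1+6L)$ is $0$-feasible.

For (b), take a smooth $\chi$ supported in $(\delta,1-\delta)$ and equal to one on $[2\delta,1-2\delta]$. For $u\in\cU_0$ we have $u\chi\in\cU_\delta$, so $|\int u\chi f\,dF|\le N(u\chi)\le C_\delta N(u)$. In case (i), $\chi f=f$ $F$-almost everywhere, so $f/C_\delta$ is $0$-feasible. In case (ii), $\chi f/C_\delta\in\cC^s(2L)=\Gamma-\Gamma$ after enlarging $C_\delta$. It is then $0$-feasible, and $\theta(\chi f)=\theta(f)$. \qed

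\section{Proof of Theorem \ref{thm:eff}}

Fix one rotation. For $|u'|\le R$ and $\psi$ near $\psi_0$, the functions $\varphi(u,\gamma_\psi;\hat\eta)$ and $\Lambda\{(u\dot\gamma_{\psi,j})';\hat\eta\}$ are uniformly bounded. They differ from their values at $(\psi_0,\eta)$ by at most $C\{|\psi-\psi_0|+\Delta(O)\}$, where
\[
\Delta(O)=\one(0\le Z\le1)|\hat\eta-\eta|(X,Z)+\int_0^1|\hat\eta-\eta|(X,t)\,dt,\qquad\E\Delta^2=o_P(1).
\]
So \eqref{eq:crit} is within $o_P(1)$ of its version at $(\psi_0,\eta)$, uniformly over $\mathcal G_n$. By Hoeffding's inequality and $\log|\mathcal G_n|=o(n)$, that version is uniformly within $o_P(1)$ of its mean. By \eqref{eq:opt}, the mean is
\[
\E\varphi_u^2-2\int u\dot\gamma_j\,dF=\E\varphi_{u-u_j^*}^2-\cI_{jj}.
\]
Since $|u_j^{*\prime}|\le R$, the sets $\mathcal G_n$ approximate $u_j^*$. Hence $\E\varphi^2_{\hat u_j-u_j^*}=o_P(1)$, and by \eqref{eq:coer}, $\hat u\to u^*$ in $\cH^q$ in probability.

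Condition on the first two folds. Chebyshev's inequality and \eqref{eq:dr} give $\hat D\to\int u^*\dot\gamma^\top dF=\cI$ in probability, and
\[
\Pn^3\varphi(\hat u,\gamma;\hat\eta)=\Pn^3\varphi_{u^*}+o_P(\epsilon)+O_P(\rho_n).
\]
The map $\psi\mapsto\Pn^3\varphi(\hat u,\gamma_\psi;\hat\eta)$ has derivative $-\hat D$ at $\tilde\psi$ and bounded second derivatives. By Taylor's theorem, the estimate from this rotation equals
\[
\psi_0+\hat D^{-1}\Pn^3\varphi(\hat u,\gamma;\hat\eta)+O_P(|\tilde\psi-\psi_0|^2).
\]
The last term is $o_P(\epsilon+\rho_n)$. Averaging the three rotations gives the expansion, and the central limit theorem gives the limit law. \qed

\section{Proof of Theorem \ref{thm:sharp}}

We use the basic experiment of Section S1, in which $\hat\pi=\pi$. Let $\nu=\lceil n^{2/(2s+3)}\rceil$ and $h=1/(2\nu)$. Then $h^{s+3/2}\le1/n$, $nh^{2s+2}\to0$, and $nh^2$ grows like a power of $n$.

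Fix a smooth nonzero $\phi$ with compact support in $(0,1)$, such that $|\phi|\le1$ and $\int\phi=0$. For $a\in\R^\nu$ put
\[
\phi_{1,a}(t)=\sum_{i=0}^{\nu-1}a_i\phi(t/h-i),\qquad\phi_{2,a}(t)=\phi_{1,a}(t-1/2).
\]
These are supported on the left and right halves of $[0,1]$. For sign vectors $\sigma,\omega$, let $F_{\sigma\omega}$ have density $\frac12+\frac14(\phi_{1,\sigma}+\phi_{2,\omega})$. For a small constant $c_1>0$, put $\Delta=\frac12c_1h^s\int\phi^2$ and $y_0(t)=\frac12\Delta\min(t,1/2)$.

\paragraph{A short list of signs that looks uniform.} This step is a soft-covering argument in the sense of Wyner (1975). Let $Q$ be the average of $P[F_{\sigma\omega},y_0]^n$ over all $(\sigma,\omega)$. Let $Q_{1,\sigma}$ be the average over $\omega$ alone, and $Q_{2,\omega}$ the average over $\sigma$ alone. The distribution functions of the $F_{\sigma\omega}$ differ by at most $h$. By \eqref{eq:chi} and joint convexity of $\chi^2$, we have $\chi^2(Q_{i,a},Q)\le e^{Cnh^2}$.

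Draw a list $\mathcal L$ of $N_0=\lceil ne^{Cnh^2}\rceil$ independent uniform sign vectors. For each $i$, the density ratios $dQ_{i,a}/dQ$, $a\in\mathcal L$, are independent with mean one. So the expected value of $\chi^2(N_0^{-1}\sum_{a\in\mathcal L}Q_{i,a},Q)$ is at most $1/n$. Fix a list for which both divergences are at most $2/n$, and note that $\log N_0\le Cnh^2$. Define
\[
\Gamma_n=\big\{\psi+c_1h^s(\phi_{1,a}+\phi_{2,\bar a}):|\psi|\le c_1,\ a,\bar a\in\operatorname{conv}(\pm\mathcal L)\big\}.
\]
For small $c_1$ this is a convex model inside $\cC^s(L)$, and on it $\theta(\gamma)=\psi$.

\paragraph{Two priors.} Under the first prior, $\sigma$ is uniform on $\mathcal L$, $\omega$ is independent and uniform on all signs, and $\gamma=c_1h^s\phi_{1,\sigma}$. Under the second, the roles of $\sigma$ and $\omega$ are exchanged, and $\gamma=\Delta-c_1h^s\phi_{2,\omega}$. The targets are $0$ and $\Delta$.

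In both cases, the integral of $\gamma\,dF_{\sigma\omega}$ over a grid cell of length $h$ is $\Delta h/2$ on the left half and $0$ on the right half. So $H_\gamma=y_0$ at the grid points, and $\|H_\gamma-y_0\|_\infty\le Ch^{s+1}$. By \eqref{eq:chi} and the choice of $\mathcal L$, both mixtures are within $o(1)$ of $Q$ in total variation.

\paragraph{The benchmark.} Consider the first prior. Fix a nonzero Lipschitz $u_0\ge0$ supported in $[1/2,3/4]$, and put $u=u_0/\int u_0\,dF_{\sigma\omega}$. Then $N(u)\le C\epsilon$ and
\[
b(u;F_{\sigma\omega},\Gamma_n)\le Ch^s\max_{a\in\mathcal L}\Big|\int u_0\phi_{2,a}\,dF_{\sigma\omega}\Big|.
\]
Since $\int\phi=0$, the integral equals $O(h)+\sum_ia_i\omega_iw_i$, with nonrandom $|w_i|\le Ch$. By Hoeffding's inequality, with prior probability at least $1-2/N_0$, all these sums are at most $C(h\log N_0)^{1/2}$ in absolute value. On that event,
\[
r_{1/4}(F_{\sigma\omega})\le C(h^{s+1}+n^{1/2}h^{s+3/2}+\epsilon)\le C\epsilon .
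\]
The second prior is handled in the same way, with $u_0$ supported in $[1/4,1/2]$.

Let $\mathcal F_n$ consist of the $F_{\sigma\omega}$ that satisfy this bound, which gives (a). Conditioning each prior on $\mathcal F_n$ changes its mixture by $o(1)$. Since $\Delta\asymp n^{-2s/(2s+3)}$, the testing bound gives (b). \qed

\section{Proof of Corollary \ref{cor}}

Let the neighborhood contain $[t_0-h_0,t_0+h_0]\subset(0,1)$. Put
\[
h_*=\max\big\{(\epsilon/\kappa)^{1/(s+a+1/2)},(\rho/\kappa)^{1/(s+a+1/p)}\big\},\qquad h=\min(h_0,h_*),\qquad x=(t-t_0)/h .
\]
We must show that $r_0(F)\asymp h^s$.

For the upper bound, take $u=0$ if $h_*>h_0$. Otherwise, consider the monomials in $x$ of degree less than $s$. Their Gram matrix under $(1-|x|)_+\,dF$ has all eigenvalues of order $\kappa h^a$. So there is a polynomial $g$ of such degree, with coefficients $O\{1/(\kappa h^a)\}$, for which $u=(1-|x|)_+g(x)$ satisfies $\int uf\,dF=f(t_0)$ for every polynomial $f$ of degree less than $s$. Since $\int|u|\,dF\le C$, Taylor's theorem gives $b(u;F,\Gamma)\le Ch^s$. Also
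\[
N(u)\le C(\epsilon h^{-1/2}+\rho h^{-1/p})/(\kappa h^a)\le Ch^s .
\]

For the lower bound, fix smooth nonzero bumps $\phi_0,\phi_1\ge0$ with disjoint supports in $(-1,1)$ and $\phi_0(0)=1$. Put $f=c_1h^s\{\phi_0(x)-\beta\phi_1(x)\}$, with $\beta\asymp1$ chosen so that $\int f\,dF=0$. Then $H_f$ vanishes outside $[t_0-h,t_0+h]$ and $|H_f|\le Cc_1\kappa h^{s+a}$. For small $c_1$ we have $f\in\Gamma-\Gamma$, and $h\le h_*$ puts $H_f$ in $\epsilon\B_2$ or in $\rho\B_p$. Lemma~\ref{lem:dual} gives $r_0(F)\ge f(t_0)=c_1h^s$. \qed

\end{document}
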